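# A Short Proof of the Error Bounds for High-dimensional Quantile Transfer Learning under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Related studies can sharpen a sparse quantile regression even when their coefficients, covariates and residuals differ from those of the target. Bai, Zhang, Yang and Zhu quantified this gain through $\ell_1/\ell_2$-error bounds for a constrained $\ell_1$-minimization estimator. We give a short proof of these bounds using convexity, an averaging argument and the contraction inequality. The proof compares the target with a single well-chosen study and needs no restricted sets for the contrast vectors. It weakens the growth condition and shows how the constants depend on the residual densities. Two examples show that some such dependence is unavoidable.

*Keywords:* Transfer learning; Quantile regression; Dantzig selector; Convexity; Contraction inequality.

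## 1 Introduction

Borrowing observations from other studies reduces variance but may introduce bias. For high-dimensional quantile regression (QR), Theorem 1 of Bai et al. [1] describes this trade-off with explicit error bounds. That theorem is the subject of this paper.

Let study $0$ be the target and let $\mathcal C$ be a nonempty finite set of source studies. The studies are independent, and study $k$ consists of $n_k$ i.i.d. observations from

$$
y_i^{(k)}=(x_i^{(k)})^\top w^{(k)}+\epsilon_i^{(k)},\qquad \mathbb P(\epsilon_i^{(k)}\le 0\mid x_i^{(k)})=\tau\in(0,1). \tag{1}
$$

Here $x_i^{(k)}\in\mathbb R^p$ with $p\ge2$, and the residual has conditional density $f^{(k)}(\cdot\mid x)$. The target coefficient $\beta^*=w^{(0)}$ has $s\ge1$ nonzero entries. The contrasts are $\delta^{(k)}=w^{(k)}-\beta^*$.

**Three obstacles.** Each kind of distribution shift complicates the analysis. Under *parameter shift*, a source controls only the sum of the errors in $\beta^*$ and in its contrast. Under *covariate shift*, the studies measure this sum in different quadratic forms. Under *residual shift*, some of these forms may be nearly flat. Since the quantile score is also discontinuous, it is natural to ask:

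> *Can the two errors be separated using only the convexity of the loss, without an error bound for every contrast?*

Two-step transfer estimators have been analyzed for linear models [7], generalized linear models [10] and QR [16]. Fused penalties [4] and residual weighting [15] give other ways to combine heterogeneous studies. The constrained estimator considered here is due to Li et al. [8], as is the idea of using a target constraint to distinguish $\beta^*$ from the contrasts.

Bai et al. [1] carried this estimator over to QR. Following [2, 14], their analysis thresholds each contrast and assigns it a restricted set. It also passes through a preliminary $\ell_1$-bound that depends on those sets. The version we cite describes this route but does not print the proof, so our comparison is with that description. We know of no other proof of their theorem.

The closest technical precedent is Lounici [9], who treated one sample with a smooth Lipschitz loss. He converted a score constraint into a loss inequality and then used contraction and peeling. Step 1 of our proof is essentially that argument. We also borrow the basic $\ell_1$-inequality from [3], rescaling by convexity from [11], and the use of contraction for the quantile loss from [2]. What we add is the selection of one study and its direct comparison with the target, in Steps 2 and 3.

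The paper makes three contributions. First, it gives a short, self-contained proof in which the score is analyzed probabilistically only at the true parameters. Second, the resulting theorem needs no control on the sparsity of the contrasts and allows a larger $s$. Third, it clarifies the constants, whose dependence is left unspecified in [1]. If they may depend on a lower bound for the densities, the theorem of [1] holds in full (Corollary 1). If they must be free of the densities, it is false (Proposition 1).

Section 2 states the results, Section 3 proves the main theorem, and Section 4 discusses its scope. Section 5 derives the corollary and verifies the examples.

## 2 Transfer Estimation under Distribution Shift

We first fix notation. Put $\mathcal I=\{0\}\cup\mathcal C$ and $\delta^{(0)}=0$. Sums over $k$ run over $\mathcal I$ unless indicated otherwise. Define

$$
f_k=\mathbb E f^{(k)}(0\mid x_1^{(k)}),\quad n_{\mathcal C}=\sum_k n_k,\quad F=\sum_k n_kf_k,\quad \bar f=\frac{F}{n_{\mathcal C}},\quad \kappa=\max_{k\in\mathcal I}\frac{f_k}{f_0}\ge1 .
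$$

### 2.1 The Constrained Estimator

Let $\rho_\tau(b)=b(\tau-\mathbb I\{b\le0\})$ and $L_k(w)=\sum_i\rho_\tau(y_i^{(k)}-(x_i^{(k)})^\top w)$. Let $S_k(w)$ be a subgradient of $L_k$ at $w$; any choice is allowed. With $d_0=0$, the estimator $(\widehat\beta,\{\widehat\delta^{(k)}\})$ solves

$$
\begin{aligned}
&\text{minimize}\quad J(\beta,d)=\lambda_\beta\|\beta\|_1+\sum_{k\in\mathcal C}\lambda_k\|d_k\|_1\\
&\text{subject to}\quad \|S_k(\beta+d_k)\|_\infty\le\lambda_k\ \ (k\in\mathcal I),\qquad \Big\|\sum_kS_k(\beta+d_k)\Big\|_\infty\le\lambda_\beta .
\end{aligned}\tag{2}
$$

The tuning parameters are those of [1]:

$$
\lambda_k=c_\lambda n_k\sqrt{\frac{\log p}{n_k\wedge n_0}},\qquad
\lambda_\beta=c_\lambda\sqrt{n_{\mathcal C}\log p}+\sqrt{\frac{FH}{s}},\qquad H=\sum_{k\in\mathcal C}\lambda_k\|\delta^{(k)}\|_1 .
$$

### 2.2 Error Bounds

We impose the three conditions of [1] on every $k\in\mathcal I$.

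**Condition 1.** The eigenvalues of $\mathbb E[f^{(k)}(0\mid x_1^{(k)})\,x_1^{(k)}(x_1^{(k)})^\top]$ lie in $[m_1f_k,m_2f_k]$, where $0<m_1\le m_2$.

**Condition 2.** The vector $x_1^{(k)}$ is centered and has sub-Gaussian norm at most $m_g$.

**Condition 3.** The density $f^{(k)}(\cdot\mid x)$ is positive, continuously differentiable and at most $B$. On $[-b_0,b_0]$, its derivative is at most $B$ in absolute value.

We call $m_1,m_2,m_g,B,b_0$ the model constants. The $\ell_2$-rate in [1] is

$$
\mathcal R=\frac{\sqrt{n_{\mathcal C}s\log p}}{F}+\Bigg(\frac1F\sum_{k\in\mathcal C}n_k\sqrt{\frac{\log p}{n_k\wedge n_0}}\,\|\delta^{(k)}\|_1\Bigg)^{1/2},
$$

and the $\ell_1$-rate is $\sqrt s\,\mathcal R$. Our proof uses three scales:

$$
\mu=\frac{\lambda_0}{n_0f_0},\qquad \Delta_0=\sqrt s\,\mu,\qquad \Delta=\frac{\kappa\sqrt s\,\lambda_\beta}{F}.
$$

These are the target's noise level per coordinate, the target-only rate, and the transfer rate. For $c_\lambda\ge1$, we have $\kappa\mathcal R\le\Delta\le c_\lambda\kappa\mathcal R$.

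**Theorem 1.** *Assume Conditions 1–3 and fix $A,G>0$. Let $c_\lambda\ge1$ be large enough in terms of $A$ and $m_g$. There are $c,M>0$, depending only on $A$, $G$ and the model constants, with the following property. Suppose that*

$$
\text{(i) } s^{3/2}\log p\le Gf_0\sqrt{n_0},\qquad
\text{(ii) } \Delta_0\le cf_0,\qquad
\text{(iii) } \Delta\le c\bar f\ \text{ or }\ \Delta\ge\Delta_0 .
$$

*Then, with probability at least $1-|\mathcal I|p^{-A}$, every solution of (2) satisfies*

$$
\|\widehat\beta-\beta^*\|_2\le M\Delta,\qquad \|\widehat\beta-\beta^*\|_1\le4M\sqrt s\,\Delta .
$$

**Remark 1.** If $f_0$ and $\bar f$ are bounded below, then (i) implies (ii) and (iii) for large $n_0$. The only growth requirement is then $s^3\log^2p=O(n_0)$, whereas that of [1] forces $s^4\log^2p=O(n_0)$. The source sample sizes and the contrasts are arbitrary.

To recover the formulation in [1], let $s_k$ count the entries of $\delta^{(k)}$ that exceed $\lambda_k/(n_kf_k)$ in absolute value. Let $\eta_k$ be the $\ell_1$-norm of the other entries. Put $\bar s=\max_{k\in\mathcal C}s_k$, $\underline f=\min_{k\in\mathcal C}f_k$, $\bar n=\max_{k\in\mathcal I}n_k$, and

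$$
r_n=s+\Big(\sum_{k\in\mathcal C}\frac{\lambda_k}{\lambda_\beta}\Big)^2\bar s+\Big(\lambda_\beta\sqrt{\tfrac{\log p}{n_0}}\Big)^{-1}\Big(\frac{\bar n|\mathcal C|}{n_0\underline f}\,\bar s\log p+\sum_{k\in\mathcal C}\lambda_k\eta_k\Big).
$$

**Corollary 1 (Theorem 1 of [1]).** *Assume Conditions 1–3 and $r_n^2\log p\le G_0\sqrt{n_0}$, and take $A,c_\lambda$ as above. Let $f_*>0$ be a lower bound for $f_0$, and also for $\bar f$ if $\bar s=0$. Then, with probability at least $1-A_1|\mathcal C|p^{-A}$,*

$$
\|\widehat\beta-\beta^*\|_2\le C_1\mathcal R,\qquad \|\widehat\beta-\beta^*\|_1\le C_1\sqrt s\,\mathcal R .
$$

*The constants $A_1,C_1$ depend only on $A,G_0,c_\lambda,f_*$ and the model constants.*

The additional failure probability $\varepsilon$ in [1] is not needed. When $\bar s\ge1$, the constants are uniform over all source densities, however small. The next result shows that neither role of $f_*$ can simply be dropped.

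**Proposition 1.** *Take $\tau=1/2$, $\mathcal C=\{1\}$, $p=n_0\to\infty$ and any fixed $c_\lambda\ge5$. Let the covariates have independent Rademacher entries and be independent of the residuals. Let $\beta^*=be_1$ and $\delta^{(1)}=0$, and write $\nu=\sqrt{\log p/n_0}$. Consider two settings.*

- ***(Noisy target)*** *Let $n_1=n_0$, $\epsilon^{(0)}\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge1$, $\epsilon^{(1)}\sim\mathcal N(0,1)$, and $b=\sigma\nu$. Then $\kappa=\sigma$ and $b\asymp\kappa\mathcal R$.*
- ***(Flat source)*** *Let $n_1=n_0^4$, $\epsilon^{(0)}\sim\mathcal N(0,1)$ and $b=\nu$. With $h=(\log p/n_1)^{1/4}$, let $\epsilon^{(1)}$ follow the mixture $h^2\mathcal N(0,h^2)+(1-h^2)\mathcal N(0,h^{-4})$. Then $\kappa=1$ and $\mathcal R\asymp\bar f\asymp h=o(b)$.*

*In both settings, Conditions 1–3 hold with absolute constants and $r_n=1$. Yet, with probability at least $1-4/p$, every solution of (2) has $\|\widehat\beta-\beta^*\|_2=b$.*

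Thus the factor $\kappa$ in Theorem 1 is attained. Moreover, the small constant in (iii) cannot be replaced by an arbitrary constant.

## 3 Proof of Theorem 1

In this section, $C$ denotes a constant depending only on $A$ and the model constants. We use the following standard sub-Gaussian facts [13, Section 2.5]. A centered variable $W$ with $\|W\|_{\psi_2}\le m_g$ satisfies $\mathbb Ee^{aW}\le e^{Ca^2}$ for all real $a$, as well as $\mathbb E|W|^3\le C$ and $\mathbb E[W^4e^{2|W|}]\le C$. Also, $\mathbb E\|x_1^{(k)}\|_\infty^2\le C\log p$. In these facts, $C$ depends only on $m_g$.

### 3.1 Curvature and Fluctuation of the Loss

Almost surely no residual vanishes, so $S_k(w^{(k)})=\sum_ix_i^{(k)}(\mathbb I\{\epsilon_i^{(k)}\le0\}-\tau)$. Integrating the derivative of $\rho_\tau$ gives Knight's identity [5]:

$$
R_k(z):=L_k(w^{(k)}+z)-L_k(w^{(k)})-S_k(w^{(k)})^\top z=\sum_i\phi\big(\epsilon_i^{(k)},(x_i^{(k)})^\top z\big),
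$$

where

$$
\phi(\epsilon,b)=\int_0^b\big(\mathbb I\{\epsilon\le a\}-\mathbb I\{\epsilon\le0\}\big)\,da .
$$

The function $\phi(\epsilon,\cdot)$ is nonnegative, convex and 1-Lipschitz, and it vanishes on $[-|\epsilon|,|\epsilon|]$. In particular, $R_k(\theta z)\le\theta R_k(z)$ for $\theta\in[0,1]$. Put $q_k(z)=\mathbb ER_k(z)/n_k$.

**Lemma 1.** *There is $c_0>0$, depending only on the model constants, such that for $0\le t\le c_0f_k$,*

$$
q_k(z)\ge\tfrac14m_1f_kt^2\ \text{ if }\|z\|_2\ge t,\qquad q_k(z)\le m_2f_kt^2\ \text{ if }\|z\|_2\le t .
$$

*Proof.* Omit the study superscript. We have $q_k(z)=\mathbb E\int_0^{x^\top z}\int_0^af(b\mid x)\,db\,da$. Condition 3 gives $|f(b\mid x)-f(0\mid x)|\le B(1\vee b_0^{-1})|b|$ for all $b$. Hence

$$
\Big|q_k(z)-\tfrac12\mathbb E[f(0\mid x)(x^\top z)^2]\Big|\le C\|z\|_2^3 .
$$

With $c_0=m_1/(4C)$, Condition 1 yields both bounds when $\|z\|_2=t$. They extend as stated because $q_k$ is nondecreasing along rays from $0$. ∎

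**Lemma 2.** *Let $(\epsilon_i,X_i)\in\mathbb R\times\mathbb R^d$ be independent pairs, and let $a,r,\omega>0$. Suppose $\ell=\max_j\sum_i\log\mathbb E\cosh(aX_{ij})$ is finite. With probability at least $1-2de^{-\omega}$,*

$$
Z:=\sup_{\|z\|_1\le r}\Big|\sum_i\big\{\phi(\epsilon_i,X_i^\top z)-\mathbb E\phi(\epsilon_i,X_i^\top z)\big\}\Big|\le\frac{4r(\ell+\omega)}a .
$$

*Proof.* Let $\xi_i$ be independent random signs, and let $\Phi\ge0$ be convex and increasing. Symmetrization [12, Lemma 2.3.6] and the contraction inequality for 1-Lipschitz maps vanishing at zero [6, Theorem 4.12] state, respectively, that

$$
\mathbb E\Phi(Z)\le\mathbb E\Phi\Big(2\sup_{\|z\|_1\le r}\Big|\sum_i\xi_i\phi(\epsilon_i,X_i^\top z)\Big|\Big)\le\mathbb E\Phi\Big(4\sup_{\|z\|_1\le r}\Big|\sum_i\xi_iX_i^\top z\Big|\Big).
$$

The last supremum equals $r\|\sum_i\xi_iX_i\|_\infty$. Therefore

$$
\mathbb Ee^{aZ/(4r)}\le2\sum_j\prod_i\mathbb E\cosh(aX_{ij})\le2de^{\ell},
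$$

and Markov's inequality finishes the proof. ∎

We apply Lemma 2 once to the pooled sample and once to the target. Below, $v=(v_k)_{k\in\mathcal I}$ always has $v_0=0$.

**Lemma 3.** *Assume (i), and take $c_\lambda$ as in Theorem 1. There is $D\ge1\vee(64/m_1)$, depending only on $A$, $G$ and the model constants, with the following property. For each fixed $r>0$, with probability at least $1-|\mathcal I|p^{-A}$:*

*(a) the true parameters are feasible for (2);*

*(b) $\big|\sum_k\{R_k(u+v_k)-n_kq_k(u+v_k)\}\big|\le r$ whenever $J(u,v)\le r$;*

*(c) $|R_0(z)-n_0q_0(z)|\le\frac1{32}m_1n_0f_0t^2$ whenever $D\mu\le t\le D\Delta_0$ and $\|z\|_1\le5\sqrt s\,t$.*

*Proof.* Put $\omega=(A+5)\log p$. Note that $\lambda_k^2\ge c_\lambda^2n_k\log p$ and $\lambda_\beta^2\ge c_\lambda^2n_{\mathcal C}\log p$.

(a) At the truth, each of the $(|\mathcal I|+1)p$ constrained coordinates is a sum of independent centered sub-Gaussian variables. For large $c_\lambda$, the Chernoff bound shows that it violates its constraint with probability at most $2e^{-\omega}$.

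(b) Put $z=(\lambda_\beta u,(\lambda_kv_k)_{k\in\mathcal C})$, so that $\|z\|_1=J(u,v)$. To a covariate $x$ from study $k$, assign $X\in\mathbb R^{|\mathcal I|p}$ with $x/\lambda_\beta$ in block $0$, with $x/\lambda_k$ in block $k$ if $k\ne0$, and with zeros elsewhere. Then $X^\top z=x^\top(u+v_k)$ and $\ell\le Ca^2/(c_\lambda^2\log p)$. Take $a=8\omega$. For large $c_\lambda$ we have $\ell\le\omega$, so Lemma 2 gives (b) except with probability $2|\mathcal I|pe^{-\omega}$.

(c) Fix $t\ge D\mu$, put $r'=10\sqrt s\,t$, and omit the superscript $(0)$. Let

$$
X_i=x_i\,\mathbb I\{|\epsilon_i|\le r'\|x_i\|_\infty\}.
$$

For $\|z\|_1\le r'$, we have $\phi(\epsilon_i,x_i^\top z)=\phi(\epsilon_i,X_i^\top z)$, since both sides vanish when the indicator does. Given $x_i$, the indicator has mean at most $2Br'\|x_i\|_\infty$. For $0<a\le1$, the bound $\cosh(aw)\le1+a^2w^2e^{|w|}$ and Cauchy–Schwarz give

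$$
\log\mathbb E\cosh(aX_{ij})\le2Ba^2r'\,\mathbb E\big[x_{ij}^2e^{|x_{ij}|}\|x_i\|_\infty\big]\le Ca^2r'\sqrt{\log p}.
$$

Take $a=\alpha f_0/(s\sqrt{\log p})$ with $0<\alpha\le\sqrt{\log 2}/B$, so that $a\le1$. Except with probability $2pe^{-\omega}$, Lemma 2 yields

$$
\sup_{\|z\|_1\le r'}\frac{|R_0(z)-n_0q_0(z)|}{n_0f_0t^2}\le C\Big(\alpha+\frac{(s\log p)^{3/2}}{\alpha n_0f_0^2t}\Big)\le C\Big(\alpha+\frac G{\alpha D}\Big).
$$

The last step uses (i) and $f_0t\ge D\sqrt{\log p/n_0}$. Choose $\alpha$ small and then $D$ large, so that the right side is at most $m_1/32$.

Apply this bound to the at most $\sqrt s\le p$ integer multiples of $D\mu$ in $[D\mu,D\Delta_0]$. Every point of this interval lies between one such multiple and its double, which gives (c).

The total failure probability is at most $8|\mathcal I|p^2e^{-\omega}\le|\mathcal I|p^{-A}$. ∎

### 3.2 Comparing the Target with One Study

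Set

$$
\gamma=\tfrac14\sqrt{m_1/m_2},\qquad M=4D/\gamma^2\ge64D,\qquad c=c_0/M .
$$

We work on the event of Lemma 3 with the deterministic radius

$$
r=4\sqrt s\,\lambda_\beta M\Delta=4MF\Delta^2/\kappa .
$$

Write $u=\widehat\beta-\beta^*$, $v_k=\widehat\delta^{(k)}-\delta^{(k)}$, $z_k=u+v_k$ and $t=\|u\|_2$.

**Basic inequalities.** By (a), the objective at the estimator is at most its value at the truth. Let $T$ be the support of $\beta^*$. The triangle inequality gives

$$
J(u,v)\le2\lambda_\beta\|u_T\|_1+2H\le2\sqrt s\,\lambda_\beta(t+\Delta), \tag{3}
$$

where we used $H\le s\lambda_\beta^2/F\le\sqrt s\,\lambda_\beta\Delta$. Thus $\|u\|_1\le2\sqrt s(t+\Delta)$, and it suffices to prove $t\le M\Delta$.

The vector $g_k=S_k(w^{(k)}+z_k)-S_k(w^{(k)})$ is a subgradient of $R_k$ at $z_k$. Both the estimator and the truth are feasible, so $\|g_k\|_\infty\le2\lambda_k$ and $\|\sum_kg_k\|_\infty\le2\lambda_\beta$. Convexity gives

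$$
\sum_kR_k(z_k)\le\sum_kg_k^\top(u+v_k)\le2J(u,v), \tag{4}
$$

$$
R_0(u)\le R_0(z)+2\lambda_0\|z-u\|_1\qquad\text{for every }z\in\mathbb R^p. \tag{5}
$$

Suppose, for a contradiction, that $t>M\Delta$. Then (3) gives $J(u,v)\le4\sqrt s\,\lambda_\beta t$ and $\|u\|_1\le4\sqrt s\,t$. We will find a study $k$ for which $z=z_k$ violates (5).

**Step 1: the target alone gives $t\le D\Delta_0$.** Otherwise, put $t_1=D\Delta_0$ and $u'=(t_1/t)u$, so that $\|u'\|_1\le4\sqrt s\,t_1$. Convexity and (5) with $z=0$ give

$$
R_0(u')\le2\lambda_0\|u'\|_1\le\frac8Dn_0f_0t_1^2\le\frac{m_1}8n_0f_0t_1^2 .
$$

But $t_1\le c_0f_0$ by (ii), so Lemma 1 and (c) give $R_0(u')\ge\frac7{32}m_1n_0f_0t_1^2$, a contradiction.

Hence $M\Delta<t\le D\Delta_0$. In particular, $\Delta<\Delta_0/64$, and (iii) yields $M\Delta\le c_0\bar f$.

**Step 2: averaging selects one study.** Put $\theta=M\Delta/t<1$, so that $J(\theta u,\theta v)\le r$. By (b), convexity and (4),

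$$
\sum_kn_kq_k(\theta z_k)\le\theta\sum_kR_k(z_k)+r\le3r .
$$

Since $\lambda_k\ge n_kf_0\mu$, we also have $\sum_kn_k\theta f_0\mu\|v_k\|_1\le r$. Add these bounds and use $F=\sum_kn_k(2f_k-\bar f)$:

$$
\sum_kn_k\big\{q_k(\theta z_k)+\theta f_0\mu\|v_k\|_1\big\}\le\sum_kn_k\,\frac{16M\Delta^2}{\kappa}(2f_k-\bar f).
$$

For some $k\in\mathcal I$, the left summand is at most the right one. Fix this $k$. The left summand is nonnegative, so $f_k\ge\bar f/2$. Since $f_k/\kappa\le f_k\wedge f_0$, we also obtain

$$
q_k(\theta z_k)\le32Mf_k\Delta^2,\qquad \theta\mu\|v_k\|_1\le32M\Delta^2 .
$$

Now $\gamma M\Delta\le c_0\bar f/4\le c_0f_k$. If $\|\theta z_k\|_2\ge\gamma M\Delta$, Lemma 1 would give

$$
q_k(\theta z_k)\ge m_1DMf_k\Delta^2\ge64Mf_k\Delta^2,
$$

which is impossible. Dividing by $\theta$, we conclude that

$$
\|z_k\|_2\le\gamma t,\qquad \|v_k\|_1\le32\Delta t/\mu . \tag{6}
$$

**Step 3: the selected study violates (5).** We first check that (c) applies. By (6),

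$$
t\le\|z_k\|_2+\|v_k\|_1\le t/2+32\Delta t/\mu .
$$

So $\mu\le64\Delta$, and therefore $t>M\Delta\ge D\mu$. Next, (6) and $\Delta<\sqrt s\,\mu/64$ give $\|v_k\|_1\le\sqrt s\,t$, so $\|z_k\|_1\le5\sqrt s\,t$. Thus (c) applies at scale $t$ to both $u$ and $z_k$.

Since $t\le D\Delta_0\le c_0f_0$, Lemma 1, (c) and (6) give

$$
\frac{R_0(u)}{m_1n_0f_0t^2}\ge\frac14-\frac1{32},\qquad
\frac{R_0(z_k)}{m_1n_0f_0t^2}\le\frac1{16}+\frac1{32},\qquad
\frac{2\lambda_0\|v_k\|_1}{m_1n_0f_0t^2}\le\frac{64}{m_1M}\le\frac1{64}.
$$

Inequality (5) with $z=z_k$ now says $14/64\le7/64$. This contradiction proves Theorem 1. ∎

## 4 Discussion

Information passes from the sources to the target only through (6), which involves no covariance matrix. This explains why the designs need not resemble one another. The optimality of the estimator enters only through (3). The bounds therefore hold for every feasible point whose objective is at most that of the truth.

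Two questions remain. We do not know whether the power of $s$ in (i) is optimal. Also, like Theorem 1 of [1], our result concerns the constrained program (2). The penalized surrogate used for computation in [1] does not impose the target constraint behind (5), so it would need a separate argument.

## 5 Supplementary Materials

### 5.1 Proof of Corollary 1

Since $1\le s\le r_n$, hypothesis (i) holds with $G=G_0/f_*$. Moreover,

$$
r_n\Delta_0^2=\frac{c_\lambda^2r_ns\log p}{n_0f_0^2}\le\frac{c_\lambda^2G_0}{f_*^2\sqrt{n_0}} . \tag{7}
$$

This gives (ii) for large $n_0$.

For (iii), we may assume $\Delta<\Delta_0$. If $\bar f\ge f_*$, then (7) again suffices. Otherwise $\bar s\ge1$ and $\bar f<f_0$. Since $\bar f$ is a weighted average of the $f_k$, it follows that $\underline f\le\bar f$. The inequality $\Delta<\Delta_0$ gives $\lambda_\beta<F\mu$, and $n_{\mathcal C}\le2\bar n|\mathcal C|$. Hence

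$$
r_n\ge\frac{\bar n|\mathcal C|\sqrt{\log p/n_0}}{\lambda_\beta\underline f}\ge\frac{f_0}{2c_\lambda\bar f\underline f}\ge\frac{f_*}{2c_\lambda\bar f^2}.
$$

By (7), $\Delta^2/\bar f^2\le2c_\lambda r_n\Delta_0^2/f_*=O(n_0^{-1/2})$. So (iii) holds for large $n_0$.

Theorem 1 therefore applies when $n_0\ge n_*$, where $n_*$ depends only on the listed constants. The corollary then follows from $\Delta\le c_\lambda(B/f_*)\mathcal R$ and $|\mathcal I|\le2|\mathcal C|$. When $n_0<n_*$, we have $\log p\le G_0\sqrt{n_*}$, and enlarging $A_1$ makes the probability statement trivial. ∎

### 5.2 Proof of Proposition 1

The covariates are isotropic and independent of the residuals, so Conditions 1 and 2 hold with $m_1=m_2=1$ and an absolute $m_g$. With $\varphi$ the standard normal density, the mixture has density

$$
a\mapsto h\varphi(a/h)+(1-h^2)h^2\varphi(h^2a).
$$

This density and its derivative are uniformly bounded, and its value at zero is of order $h$. Condition 3 and the stated orders of $\kappa$, $\mathcal R$ and $\bar f$ follow. Since $\delta^{(1)}=0$, we have $r_n=s=1$.

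By symmetry of the residuals,

$$
\mathbb ES_k(0)=-\tfrac12n_k\,\mathbb P(|\epsilon^{(k)}|\le b)\,e_1 .
$$

Each coordinate of $S_k(0)$ is a sum of independent terms in $[-1/2,1/2]$. Suppose that $\mathbb P(|\epsilon^{(k)}|\le b)\le2\sqrt{\log p/n_k}$. Hoeffding's inequality and a union bound then give

$$
\|S_k(0)\|_\infty\le2\sqrt{n_k\log p} \tag{8}
$$

with probability at least $1-2/p$. This applies to $k=0$ in both settings, since $\mathbb P(|\epsilon^{(0)}|\le b)\le\nu$.

*Noisy target.* Here $\lambda_0=\lambda_1$ and $\lambda_\beta\ge\sqrt2\lambda_1$. By (8) and $c_\lambda\ge5$,

$$
\|S_0(0)\|_\infty\le(\sqrt2-1)\lambda_1\le\lambda_0\wedge(\lambda_\beta-\lambda_1).
$$

If $(\beta,d_1)$ is feasible, then so is $(0,\beta+d_1)$, because the source score is unchanged. The new objective is strictly smaller unless $\beta=0$. Hence $\widehat\beta=0$.

This argument also works for $\delta^{(1)}=2\lambda_1e_1/(n_1f_1)$. In that case $\bar s=1$, $r_n=O(1)$ and still $\mathcal R\asymp\nu$. So the dependence on $f_0$ is needed when $\bar s\ge1$ as well.

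*Flat source.* Since $b\le1$,

$$
\mathbb P(|\epsilon^{(1)}|\le b)\le h^2+bh^2\le2\sqrt{\log p/n_1}.
$$

Thus (8) holds for both studies with probability at least $1-4/p$. The point $(0,0)$ is then feasible and has objective zero, so again $\widehat\beta=0$. ∎
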